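# MatchSampler: Minimax Optimal Imputations for Recovering the Joint Distribution of Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately imputation can reproduce the joint distribution of a whole set of missing responses. The covariates may form any configuration in any space. The log-density of the response may depend on them through any bounded function class, and is otherwise unrestricted. We prove that a hot deck that selects donors without looking at their responses, and never reuses one, is exactly minimax among all imputation methods. We then show that the minimax error equals the value of an explicit convex program, up to constant factors and an arbitrarily small loss of donor capacity. A new method, MatchSampler, attains the upper bound. For all covariate distributions, its error with $(1+\varepsilon)n$ donors is within a constant factor of the best possible error with $n$ donors. The key step is a Hölder-type inequality for random matchings with prescribed marginals.

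## 1 Introduction

Surveys and observational studies often contain units whose covariates are recorded but whose responses are not. In mass imputation and statistical matching, an entire file of such units, the *recipients*, takes its responses from a second file of *donors* (Rivers, 2007). Methods that copy observed responses are called *hot decks* (Andridge and Little, 2010). The imputed file is then analysed in ways that the imputer cannot foresee.

Pashmchi, Benoit and Kanagawa (2025) studied kNNSampler, a hot deck that draws each recipient's donor from its $k$ nearest neighbours. They bounded the maximum mean discrepancy between the resulting conditional distribution and the true one. They left open how the distance between covariates should be chosen, and what distributional accuracy implies for a subsequent analysis.

A subsequent analysis uses all the imputations together, whereas existing guarantees concern one record or one statistic. Marella et al. (2008) and Sen et al. (2017) study the distribution of a single matched record. Abadie and Imbens (2006), Portier et al. (2024), Viel et al. (2025) and Liu et al. (2026) study averages of matched responses. Jin (2026) establishes valid randomization inference after inexact matching for the difference-in-means statistic. None of these works determines how well any method can serve all analyses at once.

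We answer this question by comparing the joint distribution of the imputations with that of the true missing responses. This is a form of Le Cam's (1964) deficiency between two covariate designs. Related comparisons are known for regression with Gaussian noise (Reiss, 2008) and for enlarging an i.i.d. sample (Axelrod et al., 2020). Our contributions are the following.

- **Hot decks are exactly minimax.** No method improves on the best hot deck without replacement, even if it fits a model, inspects the responses or creates new values.

- **The minimax error is characterized for every design and every bounded function class.** It is governed by a noiseless problem: interpolating the functions of the class from donors to recipients with nonnegative weights and limited donor capacity. The constants do not depend on the sample sizes, the dimension or the complexity of the class. Hence one method is near-optimal for every pair of covariate distributions.

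- **Matching without replacement can be made almost independent.** Any matrix of assignment probabilities that leaves each donor some spare capacity is realized exactly by a random matching that satisfies a Hölder-type inequality. The exponent depends only on the spare capacity, and its order is optimal.

Section 2 presents the method, and Section 3 states the results and evaluates them for Hölder classes. Section 4 discusses limitations. The proofs are in the appendices.

## 2 Proposed Approach

### 2.1 Setting

Let $\mathcal X$ be any set of covariate values. Let the response space be $\mathcal Y=\mathbb R^q$ for some $q\ge1$. A *design*
$$\mathbf x=(x_1,\dots,x_n;\ \tilde x_1,\dots,\tilde x_m)$$
lists the covariates of $n$ donors and $m$ recipients. Given the design, the responses are independent and follow a common unknown conditional distribution $P(\cdot\mid x)$, which we call the *model*. This is the missing-at-random assumption. We observe $y_i\sim P(\cdot\mid x_i)$ for $i\in[n]:=\{1,\dots,n\}$. The missing responses have the joint distribution
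$$\tilde P:=\bigotimes_{j=1}^m P(\cdot\mid\tilde x_j).$$

An *imputer* $A$ is any Markov kernel from $\mathcal Y^n$ to $\mathcal Y^m$, and it may depend on the design. Write $P_A$ for the distribution of its output $(\hat y_1,\dots,\hat y_m)$, averaged over the donor responses.

From now on, a *hot deck* means a distribution $\pi$ on injections $\sigma:[m]\to[n]$. It draws $\sigma\sim\pi$ independently of the responses and sets $\hat y_j=y_{\sigma(j)}$. Thus
$$P_\pi=\sum_\sigma\pi(\sigma)P_\sigma,\qquad P_\sigma:=\bigotimes_{j=1}^mP(\cdot\mid x_{\sigma(j)}).$$

We measure the error by the Rényi divergence of order $1/2$:
$$D(P_A,\tilde P):=-2\log\operatorname{aff}(P_A,\tilde P),\qquad \operatorname{aff}(P_A,\tilde P):=\int\sqrt{dP_A\,d\tilde P}.$$
It controls the total variation distance from both sides:
$$1-e^{-D/2}\le \mathrm{TV}\le\sqrt D.\tag{1}$$

**Remark 1.** The criterion concerns the imputed file on its own. Asking that observed and imputed responses together resemble $n+m$ independent responses would amount to having more recipients than donors. Theorem 1 shows that this is impossible in our setting.

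### 2.2 Issue with kNNSampler and Deterministic Matching

Independent sampling reuses donors. Suppose that the recipients' covariates are i.i.d. and the response distribution has no atoms. Given the donor data, kNNSampler selects i.i.d. indices in $[n]$, whatever $k$ is. By the birthday bound, they are distinct with probability at most $e^{-m(m-1)/(2n)}$. True responses have no ties, so Jensen's inequality gives
$$\mathbb E\,D(P_A,\tilde P)\ge\frac{m(m-1)}{2n}.\tag{2}$$

A deterministic one-to-one matching avoids ties, but each imputation then has a bias of first order in the covariate mismatch. Randomizing among donors on different sides of a recipient can cancel this bias. However, the ban on reuse makes these random choices dependent. If they tend to move together, the bias reappears in the joint distribution.

### 2.3 MatchSampler

Let $W_{ji}$ denote the probability that recipient $j$ takes donor $i$. For a *capacity* $\rho\in(0,1]$, define
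$$\mathcal W_\rho:=\Big\{W\in[0,\infty)^{m\times n}:\ \sum_iW_{ji}=1\ \text{for all }j,\quad \sum_jW_{ji}\le\rho\ \text{for all }i\Big\}.$$
We identify injections with the 0–1 matrices in $\mathcal W_1$.

For $f:\mathcal X\to\mathbb R$, the *bias* and *spread* at recipient $j$ are
$$\mu_j(W,f):=\sum_iW_{ji}\big(f(x_i)-f(\tilde x_j)\big),\qquad v_j(W,f):=\sum_iW_{ji}\big(f(x_i)-f(\tilde x_j)\big)^2 .$$
Let $\mathcal F$ be a class of functions describing how the response may depend on the covariate (see Section 3.1). Put
$$L(W,f):=\sum_{j=1}^m\big(\mu_j(W,f)^2+v_j(W,f)^2\big),\qquad V_\rho(\mathbf x):=\min_{W\in\mathcal W_\rho}\ \sup_{f\in\mathcal F}L(W,f).\tag{3}$$
This is a convex program. We set $V_\rho=\infty$ when it is infeasible, that is, when $m>\rho n$.

The method solves (3) and rounds the solution by a random walk. Suppose that $U$ is a square matrix indexed by pairs $(j,i)$. We write $\operatorname{bd}(U)$ for its block-diagonal part, which keeps the entries whose two indices have the same recipient $j$.

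> **Algorithm 1: MatchSampler**
>
> **Input:** the design, the donor responses, the class $\mathcal F$, and a slack $\eta\in(0,1)$ with $m\le(1-\eta)n$.
>
> 1. Let $W$ attain $V_{1-\eta}(\mathbf x)$, and set $X:=W$.
> 2. While $E:=\{(j,i):0<X_{ji}<1\}$ is nonempty:
>    - Let $\mathcal Z\subset\mathbb R^E$ consist of the arrays that sum to zero in every row, and in every column containing at least two elements of $E$.
>    - Choose a nonzero matrix $U\succeq0$, depending only on $E$, with range in $\mathcal Z$ and $U\preceq(2+2/\eta)\operatorname{bd}(U)$.
>    - Move the entries in $E$ by a Brownian motion with covariance $U$ until one of them reaches zero.
> 3. The matrix $X$ is now an injection $\sigma$.
>
> **Output:** $\hat y_j:=y_{\sigma(j)}$ for $j\in[m]$.

Appendix B shows that every step is well defined. Choosing imputation probabilities first and realizing them afterwards is also the scheme of Hasler and Tillé (2016). Weights that trade bias against spread appear in the penalized synthetic controls of Abadie and L'Hour (2021).

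### 2.4 Inference with the Imputed Values

By (1), replacing the true responses by the imputations changes the probability of any event by at most $\sqrt D$. This applies to the level and power of every test, and to the coverage of every confidence set, computed from the imputed file.

For example, let the recipients be treated units and the donors be controls in a study without unmeasured confounding. If treatment has no effect, the treated and imputed responses are jointly within $\sqrt D$ of $\tilde P\otimes\tilde P$ in total variation. Under that distribution the pairs are independent and exactly exchangeable. Every paired permutation test of nominal level $\alpha$ therefore has level at most $\alpha+\sqrt D$. The test statistic may use the design, but not the realized assignment $\sigma$.

## 3 Theory

### 3.1 Assumptions

**Assumption 1.** The class $\mathcal F$ consists of functions $\mathcal X\to[-b,b]$. It contains $0$ and is closed under negation.

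The last two conditions are a normalization, since adding $0$ and the negatives to a class does not change (3).

**Assumption 2.** The model belongs to the class $\mathcal P(\mathcal F)$ of conditional distributions
$$P(dy\mid x)=\frac{e^{f_y(x)}}{Z(x)}\,\nu(dy),\qquad Z(x):=\int e^{f_y(x)}\,\nu(dy).\tag{4}$$
Here $\nu$ is any probability measure, $f_y\in\mathcal F$ for every $y$, and $y\mapsto f_y(x)$ is measurable for every $x$.

Thus $\mathcal F$ restricts the dependence on the covariate, while the dependence on the response is free. The class may consist of Lipschitz functions on a metric space, a Hölder ball, a ball in a reproducing kernel Hilbert space, sparse linear functions or neural networks, provided that it is bounded.

The Lipschitz case strengthens the condition of Pashmchi et al. (2025), which is stated for kernel mean embeddings. Some strengthening is needed for a hot deck to succeed in total variation, as the model $y=x$ shows.

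The worst-case error of an imputer and the minimax error are
$$R(A,\mathbf x):=\sup_{P\in\mathcal P(\mathcal F)}D(P_A,\tilde P),\qquad R^*(\mathbf x):=\inf_AR(A,\mathbf x).$$

### 3.2 Error Bounds and Minimax Optimality

The following is our main result. Its proof is in Appendix A.

**Theorem 1.** *Let $\mathcal F$ satisfy Assumption 1, and let $\mathbf x$ be any design.*

*(i) If $m\le n$, the infimum $R^*(\mathbf x)$ over all imputers is attained by a hot deck. If $m>n$, then $R^*(\mathbf x)=\infty$.*

*(ii) For every $\eta\in(0,1)$,*
$$c_b\,V_1(\mathbf x)\ \le\ R^*(\mathbf x)\ \le\ C_{b,\eta}\,V_{1-\eta}(\mathbf x),\tag{5}$$
*where $c_b>0$ depends only on $b$, and $C_{b,\eta}<\infty$ only on $b$ and $\eta$. If $m\le(1-\eta)n$, the upper bound holds for the error of MatchSampler.*

**Choice of the Distance Function.** The theorem replaces the choice of a distance and of $k$ by the single program (3). Although $P_A$ is a distribution on $m$ responses, only two moments per recipient determine the attainable error.

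**Certificates.** The program need not be solved exactly. Started from any $W\in\mathcal W_{1-\eta}$, Algorithm 1 has error at most $C_{b,\eta}\sup_fL(W,f)$. This bound is available before any response is seen.

**Responses with Finitely Many Values.** The lower bound does not rely on infinitely complex responses. Up to an additive $\delta$ in total variation, it already holds for a response made of $O(\log(n/\delta))$ binary items (Remark 2 in Appendix A.2).

**Random Designs.** The two sides of (5) use slightly different capacities. For random designs, this costs only slightly more donors. Let $\mathbf x_{n,m}$ consist of independent covariates $x_i\sim P_X$ and $\tilde x_j\sim Q_X$. Here we take $\mathcal F$ to be a class of measurable functions that is separable in the supremum norm, so that $V_\rho$ and $R^*$ are measurable. Probabilistic statements about MatchSampler are proved for its upper bound in (5).

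**Corollary 1.** *Let $P_X$ and $Q_X$ be arbitrary, and let $m\le n\le(1-\eta)^2n'$. Put $C=C_{b,\eta}/c_b$. For every $t>0$,*
$$\Pr\big(R(\text{MatchSampler},\mathbf x_{n',m})>Ct\big)\le\eta^{-1}\Pr\big(R^*(\mathbf x_{n,m})>t\big).$$
*In particular, $\mathbb E\,R(\text{MatchSampler},\mathbf x_{n',m})\le(C/\eta)\,\mathbb E\,R^*(\mathbf x_{n,m})$.*

The proof is in Appendix C. It requires no density, overlap or dimension condition. Whenever some method has vanishing worst-case error with $n$ donors, MatchSampler with a small enough slack has vanishing error with $(1+\varepsilon)n$ donors.

### 3.3 Nearly Independent Assignments

The upper bound rests on the following inequality, proved in Appendix B.

**Theorem 2.** *Let $W\in\mathcal W_{1-\eta}$ and $p=2+2/\eta$. Step 2 of Algorithm 1, started from $W$, produces a random injection $\sigma$ with $\Pr(\sigma(j)=i)=W_{ji}$ for all $j$ and $i$. Moreover,*
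$$\mathbb E\prod_{j=1}^mh_j(\sigma(j))\le\prod_{j=1}^m\Big(\sum_{i=1}^nW_{ji}\,h_j(i)^p\Big)^{1/p}\tag{6}$$
*for all $h_1,\dots,h_m:[n]\to[0,\infty)$.*

*Conversely, if $1/\eta$ is an integer, there are $m$, $n$ and $W\in\mathcal W_{1-\eta}$ for which no random injection with marginals $W$ satisfies (6) with $0<p<1/(2\eta)$.*

Independent choices satisfy (6) with $p=1$, while Hölder's inequality alone gives only $p=m$. Carlen, Lieb and Loss (2006) proved (6) with $p=2$ for a uniformly random permutation. Han and Niles-Weed (2024) established approximate independence of mixtures over uniformly random permutations. Theorem 2 allows arbitrary marginals, provided that the donors have slack.

The walk is a continuous-time, blockwise version of Bansal's (2019) sub-isotropic rounding, which builds on Bansal and Garg (2017). The matching results of Bansal (2019) and Chekuri et al. (2011) obtain concentration by leaving a small fraction of vertices unmatched. An imputer cannot do this. The new ingredients are a dimension count that keeps every recipient matched, and the potential function that yields (6).

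### 3.4 Convergence Rates

To illustrate Theorem 1, we evaluate (3) on $\mathcal X=[0,1]^d$ for the Hölder ball $\mathcal F_\beta$, where $\beta>0$. Its members have all derivatives of order at most $\lceil\beta\rceil-1$ bounded by one. Those of the top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

**Theorem 3.** *Let $\mathcal F=\mathcal F_\beta$, $s=\min\{\beta,2\}$ and $0<\eta<1/4$.*

*(i) Let $P_X$ be arbitrary, and suppose that $Q_X\le BP_X$ and $Bm\le(1-4\eta)n$. Then*
$$\mathbb E\,R(\text{MatchSampler},\mathbf x_{n,m})\le C\,m\,r_n,\qquad r_n:=\begin{cases}n^{-2s/d},&d>2s,\\ n^{-1}\log(1+n),&d=2s,\\ n^{-1},&d<2s,\end{cases}$$
*where $C$ depends only on $d,\beta,\eta,B$.*

*(ii) If $d<2s$, then for each fixed $P_X$ this expected error tends to zero as $n\to\infty$, uniformly over $Q_X$ and $m$ as in (i).*

*(iii) Suppose that $P_X$ has a Lebesgue density bounded by $B'$. For every $Q_X$,*
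$$\mathbb E\,R^*(\mathbf x_{n,m})\ge c\,m\,n^{-2s/d}.$$
*Every rule that chooses the injection deterministically from the design has expected worst-case error at least $c\,m\,n^{-2/d}$. Here $c>0$ depends only on $d,\beta,B'$.*

The proof is in Appendix D. For $\beta\ge2$ and $d>4$, randomization thus improves the error per recipient from $n^{-2/d}$ to the optimal $n^{-4/d}$.

The exponent $4/d$ is familiar from the squared bias of matching estimators of a mean. There it is derived under regularity of the covariate density and its support (Viel et al., 2025; Liu et al., 2026). Parts (i) and (ii) control the whole imputed file, and they allow singular or discrete covariate distributions.

## 4 Conclusion and Discussion

Recovering the joint distribution of missing responses reduces to the noiseless interpolation problem (3). The reduction holds for every design and every bounded function class. It justifies hot decks as minimax procedures and identifies how their donors should be drawn.

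Several limitations remain.

(i) The minimax statements allow arbitrary response distributions. With few response categories or a known noise distribution, other imputers may do better.

(ii) For a fixed design without spare donors, the two sides of (5) can be far apart. Our constant $C_{b,\eta}$ also grows exponentially in $b/\eta$.

(iii) The boundedness in Assumption 1 excludes some models, such as regression with untruncated Gaussian noise.

(iv) Evaluating the supremum in (3) can be expensive for some classes, and we have not analysed a discretization of the Brownian step.

## A Proof of Theorem 1

Lemma 1 below reduces all imputers to hot decks and settles the case $m>n$. The map $\pi\mapsto R(\pi,\mathbf x)$ is a supremum of continuous functions on a compact simplex, so it attains its minimum. This proves (i).

Lemma 2 with $\mathcal C=\mathcal W_1$ gives the lower bound in (5). Lemma 3 and Theorem 2 give the upper bound. ∎

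We first collect estimates used in Lemmas 2 and 3. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $b$. For a model (4), let $\mathbb E_j$, $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ denote the expectation, inner product and $L^2$ norm under $y\sim P(\cdot\mid\tilde x_j)$. Define
$$\Delta_{ji}(y):=f_y(x_i)-f_y(\tilde x_j),\qquad \zeta_{ji}:=\log\mathbb E_je^{\Delta_{ji}},\qquad q_{ji}:=\mathbb E_j\Delta_{ji}^2 .$$
Both $|\Delta_{ji}|$ and $|\zeta_{ji}|$ are at most $2b$. With $\Lambda:=e^{4b}$, the likelihood ratios satisfy
$$\ell_{ji}:=\frac{dP(\cdot\mid x_i)}{dP(\cdot\mid\tilde x_j)}=e^{\Delta_{ji}-\zeta_{ji}}\in[\Lambda^{-1},\Lambda].$$
Expand $\exp$ and $\log$ on these bounded ranges and use $(\mathbb E_j\Delta_{ji})^2\le q_{ji}$. This gives $\zeta_{ji}=\mathbb E_j\Delta_{ji}+O(q_{ji})$, and hence
$$\zeta_{ji}^2\le Cq_{ji},\qquad \ell_{ji}-1=\Delta_{ji}-\mathbb E_j\Delta_{ji}+O(\Delta_{ji}^2+q_{ji}),\qquad\|\ell_{ji}-1\|_j^2\le Cq_{ji}.\tag{7}$$
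We also have
$$\sum_iW_{ji}q_{ji}=\mathbb E_j\,v_j(W,f_y),\qquad e^{-2b}\nu\le P(\cdot\mid\tilde x_j)\le e^{2b}\nu.\tag{8}$$
Finally, put $\chi_j(W):=\big\|\sum_iW_{ji}\ell_{ji}-1\big\|_j^2$.

### A.1 Reduction to Hot Decks

The proof is an invariance argument of Hunt–Stein type. After the responses are relabelled at random, an imputer can neither interpret them nor guess new valid labels.

**Lemma 1.** *Let $A$ be an imputer. If $m\le n$, some hot deck $\pi$ satisfies $R(\pi,\mathbf x)\le R(A,\mathbf x)$. If $m>n$, then $R(A,\mathbf x)=\infty$.*

*Proof.* Identify the positive integers with distinct points of $\mathcal Y$. For $M\ge n$, run $A$ on a uniformly random tuple $(y_1,\dots,y_n)$ of distinct elements of $[M]$. If its output is $(y_{\sigma(j)})_{j\le m}$ for an injection $\sigma$, record $\sigma$. Otherwise record a failure symbol $\dagger$.

Let $\pi_M$ be the distribution of the record, and let $\pi$ be a subsequential limit as $M\to\infty$. These distributions do not depend on the model. Extend the notation $P_\pi$ by letting $P_\dagger$ be the point mass at $\dagger$.

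*Finite models.* Suppose that $\nu$ is supported on a set $\mathcal U$ of $T$ points. Take $N\ge n$, $M\ge TN$ and an injection $\tau:\mathcal U\times[N]\to[M]$. Let $P^\tau(\cdot\mid x)$ be the distribution of $\tau(u,r)$, where $u\sim P(\cdot\mid x)$ and the tag $r$ is independent and uniform on $[N]$. Then $P^\tau\in\mathcal P(\mathcal F)$.

Define a decoder from $\mathcal Y^m$ to $\mathcal U^m\cup\{\dagger\}$. If its inputs are distinct and lie in the range of $\tau$, it returns the first coordinates of their preimages. Otherwise it returns $\dagger$.

Draw $\tau$ uniformly and generate data from $P^\tau$. Let $\lambda$ and $\tilde\lambda$ be the distributions of the decoded imputations and the decoded true responses. Affinity is jointly concave and cannot decrease under a measurable map, so
$$\operatorname{aff}(\lambda,\tilde\lambda)\ge e^{-R(A,\mathbf x)/2}.\tag{9}$$
We claim that
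$$\mathrm{TV}(\tilde\lambda,\tilde P)\le\frac{m^2}N,\qquad \mathrm{TV}(\lambda,P_{\pi_M})\le\frac{n^2}N+\frac{mTN}M.\tag{10}$$

The first bound holds because the true responses are decoded correctly whenever their tags are distinct.

For the second, the donor tags are distinct except on an event of probability at most $n^2/N$, and this event is independent of $u_1,\dots,u_n$. Given distinct tags and the $u_i$, the observed tuple is uniform among tuples of distinct labels. The record therefore has distribution $\pi_M$ and is independent of the $u_i$.

Condition further on the observed tuple and the output of $A$. Each label that was not observed lies in the range of $\tau$ with probability at most $TN/M$. Hence, except with probability $mTN/M$, no such label in the output lies in that range. In this case the decoder returns $(u_{\sigma(j)})_j$ if the record is $\sigma$, and $\dagger$ if the record is $\dagger$. This proves (10).

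Let $M\to\infty$ along the subsequence, and then let $N\to\infty$. From (9) and (10),
$$\operatorname{aff}(P_\pi,\tilde P)\ge e^{-R(A,\mathbf x)/2}\tag{11}$$
for every finite model. If $m>n$, then $\pi(\dagger)=1$, so $R(A,\mathbf x)=\infty$. Otherwise, move the mass $\pi(\dagger)$ to a fixed injection. This cannot decrease the affinity, so (11) now holds for a hot deck.

*General models.* Partition $\mathcal Y$ into finitely many measurable cells such that, on each cell, $f_y(x)$ varies by at most $\delta$ for every design point $x$. On each cell replace $f_y$ by one of its representatives.

The densities at the design points change by factors within $e^{\pm2\delta}$. Thus the affinity in (11) changes by a factor within $e^{\pm2m\delta}$. The new affinity equals that of the finite model obtained by collapsing each cell to a point. Letting $\delta\to0$ proves (11) for every model. ∎

### A.2 Lower Bound

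**Lemma 2.** *Let $\mathcal C\subset\mathcal W_1$ be nonempty, compact and convex, and let $0<v<\min_{W\in\mathcal C}\sup_fL(W,f)$. There is a model in $\mathcal P(\mathcal F)$ with at most $3(mn+1)$ response values such that*
$$D(P_\pi,\tilde P)\ge c_b\,v$$
*for every hot deck $\pi$ supported on injections in $\mathcal C$.*

*Proof.* *Choice of the model.* The compact convex sets $\{W\in\mathcal C:L(W,f)\le v\}$, $f\in\mathcal F$, have empty intersection. By Helly's theorem, this is already true for some $f_1,\dots,f_k$ with $k\le mn+1$. The minimax theorem then gives probability weights $\alpha_t$ with
$$\sum_t\alpha_tL(W,f_t)\ge v\qquad\text{for all }W\in\mathcal C.\tag{12}$$
Take responses $y=(t,a)\in[k]\times\{-1,0,1\}$, coded as points of $\mathcal Y$. Set $\nu(t,a)=\alpha_t/3$ and $f_{(t,a)}=af_t$.

*Marginal errors.* Fix $W$ and $j$, and write $\Delta_i^t=f_t(x_i)-f_t(\tilde x_j)$. Put
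$$\psi(t,a):=\sum_iW_{ji}\,e^{a\Delta_i^t-\zeta_{ji}}-1 .$$
By (8), $\sum_{t,a}\alpha_t\psi(t,a)^2\le C\chi_j(W)$. Since $2(\cosh z-1)\ge z^2$,
$$\psi(t,1)+\psi(t,-1)-2\psi(t,0)=2\sum_iW_{ji}e^{-\zeta_{ji}}(\cosh\Delta_i^t-1)\ge e^{-2b}v_j(W,f_t).$$
Therefore
$$\sum_t\alpha_t\,v_j(W,f_t)^2\le C\chi_j(W).\tag{13}$$
Next, $e^{-\zeta}(e^\Delta-1)=\Delta+O(\Delta^2+\zeta^2)$ on the relevant range. Together with (7) and (8), this gives
$$\big|\psi(t,1)-\psi(t,0)-\mu_j(W,f_t)\big|\le Cv_j(W,f_t)+C\sum_{t'}\alpha_{t'}v_j(W,f_{t'}).$$
Using (13) and Jensen's inequality, we obtain $\sum_t\alpha_t\mu_j(W,f_t)^2\le C\chi_j(W)$. Summing over $j$ and applying (12) yields
$$\gamma:=\min_{W\in\mathcal C}\sum_j\chi_j(W)\ge v/C.$$

*Joint error.* We use the classical device of testing against the nearest point of a convex alternative (see Goldenshluger et al., 2015). Let $W^*$ attain $\gamma$, and put $g_j=\sum_iW^*_{ji}\ell_{ji}-1$. Then
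$$\mathbb E_jg_j=0,\qquad |g_j|\le\Lambda,\qquad \sum_j\|g_j\|_j^2=\gamma.$$
The vector $(g_j)_j$ is the point of least norm in a convex subset of $\bigoplus_jL^2(P(\cdot\mid\tilde x_j))$. That subset contains $(\ell_{j\sigma(j)}-1)_j$ for each injection $\sigma\in\mathcal C$. Hence
$$\sum_j\langle g_j,\ell_{j\sigma(j)}\rangle_j\ge\gamma.$$
Let $G=\sum_jg_j(y_j)$ and $\theta=1/(4\Lambda)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\int e^{\theta G}d\tilde P\le e^{\theta^2\gamma},\qquad\int e^{-\theta G}dP_\sigma\le e^{-\theta\gamma+\Lambda\theta^2\gamma}.$$
The second bound passes to the mixture $P_\pi$. By the Cauchy–Schwarz inequality,
$$\operatorname{aff}(P_\pi,\tilde P)^2\le\int e^{-\theta G}dP_\pi\int e^{\theta G}d\tilde P\le e^{-\gamma/(8\Lambda)}.$$
Thus $D(P_\pi,\tilde P)\ge\gamma/(8\Lambda)\ge c_bv$. ∎

**Remark 2.** Suppose that $m\le n$ and $V_1>0$, and let $\delta\in(0,1)$. Take the model of Lemma 2 with $\mathcal C=\mathcal W_1$ and $v=V_1/2$. Apply (10) with $N=\lceil4n^2/\delta\rceil$ and $M=\lceil2mTN/\delta\rceil$. By (1), every imputer has total variation error at least $1-e^{-c_bV_1/4}-\delta$ for some model on $[M]$, where $M=O(n^5/\delta^2)$.

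### A.3 Upper Bound

**Lemma 3.** *Suppose that the hot deck $\pi$ satisfies (6) for some $W\in\mathcal W_1$ and $p\ge2$. Then*
$$R(\pi,\mathbf x)\le Cp\Lambda^p\sup_{f\in\mathcal F}L(W,f).$$

*Proof.* Fix a model and let $\varrho=dP_\pi/d\tilde P$. Jensen's inequality gives
$$\operatorname{aff}(P_\pi,\tilde P)=\int\varrho^{-1/2}dP_\pi\ge\Big(\int\varrho\,dP_\pi\Big)^{-1/2}.$$
Hence $D(P_\pi,\tilde P)\le\log\int\varrho^2d\tilde P$.

Put $K_j(i,i')=\langle\ell_{ji}-1,\ell_{ji'}-1\rangle_j$. Then $1+K_j(i,i')=\langle\ell_{ji},\ell_{ji'}\rangle_j\in(0,\Lambda]$. For independent $\sigma,\sigma'\sim\pi$, the second-moment identity for mixtures (Ingster and Suslina, 2003) reads
$$\int\varrho^2d\tilde P=\mathbb E\prod_j\big(1+K_j(\sigma(j),\sigma'(j))\big).$$
Apply (6) to $\sigma$ with $\sigma'$ fixed, and then to $\sigma'$. The result is
$$\int\varrho^2d\tilde P\le\prod_j\Big(\sum_{i,i'}W_{ji}W_{ji'}\big(1+K_j(i,i')\big)^p\Big)^{1/p}.$$
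Taylor's theorem gives $(1+K)^p\le1+pK+p^2\Lambda^pK^2$ on this range. Moreover,
$$\sum_{i,i'}W_{ji}W_{ji'}K_j(i,i')=\chi_j(W),\qquad K_j(i,i')^2\le\|\ell_{ji}-1\|_j^2\,\|\ell_{ji'}-1\|_j^2.$$
Consequently,
$$D(P_\pi,\tilde P)\le\sum_j\Big[\chi_j(W)+p\Lambda^p\Big(\sum_iW_{ji}\|\ell_{ji}-1\|_j^2\Big)^2\Big].\tag{14}$$
By (7) and (8),
$$\Big|\sum_iW_{ji}\ell_{ji}(y)-1\Big|\le|\mu_j(W,f_y)|+\mathbb E_j|\mu_j(W,f_y)|+Cv_j(W,f_y)+C\,\mathbb E_jv_j(W,f_y),$$
$$\sum_iW_{ji}\|\ell_{ji}-1\|_j^2\le C\,\mathbb E_jv_j(W,f_y).$$
By Jensen's inequality and (8), the $j$th term of (14) is therefore at most
$$Cp\Lambda^p\int\big(\mu_j(W,f_y)^2+v_j(W,f_y)^2\big)\,\nu(dy).$$
Summing over $j$ gives $Cp\Lambda^p\int L(W,f_y)\,\nu(dy)$, which proves the claim. ∎

## B Proof of Theorem 2

Call a nonnegative $m\times n$ matrix *admissible* if its rows sum to one and every column with at least two positive entries sums to at most $1-\eta$. The initial matrix $W$ is admissible. An admissible 0–1 matrix is an injection.

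### B.1 Existence of the Covariance Matrix

**Lemma 4.** *If $X$ is admissible and $E\ne\emptyset$, then $\dim\mathcal Z\ge|E|/p$.*

*Proof.* Let $r$ be the number of rows meeting $E$. Let $c_1$ count the columns with exactly one element of $E$, and $c_2$ those with at least two.

A row meeting $E$ has all its mass in $E$, spread over at least two entries. Counting entries and mass gives
$$2r\le|E|,\qquad c_1+2c_2\le|E|,\qquad r=\sum_{(j,i)\in E}X_{ji}\le c_1+(1-\eta)c_2.$$
The last two inequalities imply $r+(1+\eta)c_2\le|E|$. Adding $\eta r\le\eta|E|/2$ gives
$$(1+\eta)(r+c_2)\le(1+\eta/2)|E|.$$
The space $\mathcal Z$ is defined by $r+c_2$ linear equations, so
$$\dim\mathcal Z\ge|E|-r-c_2\ge\frac{\eta}{2(1+\eta)}|E|=\frac{|E|}p.\qquad\blacksquare$$

The next lemma is a block version of a result of Bansal and Garg (2017). We include a direct proof.

**Lemma 5.** *If $E\neq\emptyset$ and $\dim\mathcal Z\ge|E|/p$, there is a nonzero $U\succeq0$ with range in $\mathcal Z$ and $U\preceq p\operatorname{bd}(U)$.*

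*Proof.* Let $U$ and $H$ range over positive semidefinite matrices of trace one, with the range of $U$ contained in $\mathcal Z$. By the minimax theorem,
$$\max_U\min_H\ \operatorname{tr}\big(H(p\operatorname{bd}(U)-U)\big)=\min_H\max_U\ \operatorname{tr}\big(U(p\operatorname{bd}(H)-H)\big).$$
It suffices to show that the right side is nonnegative. By continuity, we may take $H$ positive definite.

Let $G=\operatorname{bd}(H)$. Choose a basis $z_1,\dots,z_k$ of $\mathcal Z$ that is orthonormal for the inner product defined by $G$. Since $G^{-1}$ is block diagonal,
$$\sum_lz_l^\top Hz_l\le\operatorname{tr}(G^{-1}H)=\operatorname{tr}\big(G^{-1}\operatorname{bd}(H)\big)=|E|.$$
Some $z=z_l$ therefore satisfies $z^\top Hz\le|E|/k\le p=p\,z^\top Gz$. Taking $U=zz^\top/|z|^2$ makes the inner maximum nonnegative. ∎

### B.2 Analysis of the Walk

*Termination and marginals.* Each stage ends almost surely, since $U\ne0$ and the entries stay in $[0,1]$ until it ends. Row sums are preserved, and zero entries remain zero.

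If a column has at least two positive entries, then by admissibility they all belong to $E$. Its sum is therefore preserved. Thus the matrix remains admissible, and Lemmas 4 and 5 apply at every stage.

Each stage removes a positive entry. After at most $mn$ stages the walk reaches an injection. Each entry is a bounded martingale, so this injection has marginals $W$.

*The inequality.* By continuity, assume that every $h_j$ is strictly positive. Define
$$S_j(X):=\sum_iX_{ji}h_j(i)^p,\qquad\Phi(X):=\prod_jS_j(X)^{1/p}.$$
The function $\Phi$ is smooth on a neighbourhood of the compact set of row-stochastic matrices. In the coordinates $E$, the gradient $\xi$ of $\log\Phi$ has entries $\xi_{ji}=h_j(i)^p/(pS_j)$. Differentiating again gives
$$\nabla^2\Phi=\Phi\cdot\big(\xi\xi^\top-p\operatorname{bd}(\xi\xi^\top)\big).$$
By Itô's formula, the drift of $\Phi$ during a stage is
$$\tfrac12\operatorname{tr}(U\nabla^2\Phi)=\tfrac12\,\Phi\;\xi^\top\big(U-p\operatorname{bd}(U)\big)\xi\le0.$$
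So $\Phi$ is a bounded supermartingale along the walk. Its initial value is the right side of (6), and its final value is $\prod_jh_j(\sigma(j))$. Optional stopping at each stage proves (6).

### B.3 Optimality of the Exponent

Let $n=m+1=1/\eta$. Set $W_{j,j+1}=j/n$ and $W_{jj}=1-j/n$, with all other entries zero. Every column sums to $1-\eta$.

For a random injection with these marginals, let $I_j$ indicate that $\sigma(j)=j+1$. Injectivity forces $I_1\le\dots\le I_m$. It follows that $\sum_jI_j$ is uniform on $\{0,\dots,m\}$, and
$$\operatorname{Var}\Big(\sum_jI_j\Big)=\frac{m(m+2)}{12},\qquad\sum_j\operatorname{Var}(I_j)=\frac{m(m+2)}{6(m+1)}.$$
Apply (6) with $h_j(\sigma(j))=e^{\epsilon(I_j-\mathbb EI_j)}$ and let $\epsilon\to0$. Comparing second-order terms gives $\operatorname{Var}(\sum_jI_j)\le p\sum_j\operatorname{Var}(I_j)$. Hence $p\ge(m+1)/2=1/(2\eta)$. ∎

## C Proof of Corollary 1

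Call an $n$-element subset of the $n'$ donors *good* if, together with the $m$ recipients, it forms a design with $V_1\le t/c_b$. By Theorem 1, each subset fails to be good with probability at most $\Pr(R^*(\mathbf x_{n,m})>t)$. By Markov's inequality, at least a fraction $1-\eta$ of the subsets are good, except with probability $\eta^{-1}\Pr(R^*(\mathbf x_{n,m})>t)$.

On this event, extend an optimal matrix for each good subset by zero columns, and average these matrices. Each donor belongs to a fraction $n/n'$ of all subsets. The column sums of the average are therefore at most
$$\frac{n/n'}{1-\eta}\le1-\eta.$$
Convexity of (3) gives $V_{1-\eta}(\mathbf x_{n',m})\le t/c_b$, and Theorem 1 gives the tail bound. Integrating over $t$ gives the bound on expectations. ∎

## D Proof of Theorem 3

By Theorem 1, it suffices to bound $V_{1-\eta}$ from above and $V_1$ from below, apart from the claim on deterministic rules. Constants may now depend on the parameters listed in Theorem 3.

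### D.1 Upper Bounds

We use the following theorem of Bronshtein (1976). For $k\ge2$ and $0<\epsilon\le1$, the nonempty compact convex subsets of a fixed ball in $\mathbb R^k$ have an $\epsilon$-net in Hausdorff distance of size at most $\exp(C\epsilon^{-(k-1)/2})$. The constant depends only on $k$ and the ball.

*Lifting the covariates.* For a probability vector $w$ on the donors, let $c_j(w)$ be the supremum of $\mu_j^2+v_j^2$ over $\mathcal F_\beta$ when row $j$ equals $w$. This function is convex and continuous, and $0\le c_j\le20$. Put
$$\Psi(x)=(x,|x|^2)\in\mathbb R^{d+1},\qquad z=\Big|\sum_iw_i\Psi(x_i)-\Psi(\tilde x_j)\Big|.$$
Expanding the square shows that
$$\Big|\sum_iw_i(x_i-\tilde x_j)\Big|\le z,\qquad\sum_iw_i|x_i-\tilde x_j|^2\le Cz.$$
Use Hölder continuity if $s\le1$, and a first-order Taylor expansion if $s>1$. Since $z$ is bounded, Jensen's inequality gives $|\mu_j|+v_j\le Cz^{s/2}$ in both cases. Hence
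$$c_j(w)\le C_1z^s.\tag{15}$$

*Duality.* Let $\rho=1-\eta$, and let $W_j$ denote row $j$ of $W$. Then
$$V_\rho\le\bar V:=\min_{W\in\mathcal W_\rho}\sum_jc_j(W_j).$$
This is a weak transport problem in the sense of Gozlan et al. (2017), with a capacity constraint. Lagrangian duality on the product of simplices gives
$$\bar V=\sup_{g\in[0,\infty)^n}\Big\{\sum_jG_j-\rho\sum_ig_i\Big\},\qquad G_j:=\min_w\Big\{c_j(w)+\sum_iw_ig_i\Big\}.$$
Since $m\le\rho n$, subtracting $\min_ig_i$ from every $g_i$ does not decrease the objective. We may thus assume that $\min_ig_i=0$, so that $0\le G_j\le20$.

*Level sets.* For $t\in(0,20]$, let $\epsilon$ be the largest power of two not exceeding $\min\{1,(\eta t/C_1)^{1/s}\}$. Take an $\epsilon/2$-net of the convex subsets of a ball containing $\Psi(\mathcal X)$, and enlarge each member by $\epsilon/2$. Every nonempty compact convex $K$ in that ball is then contained in an enlarged set $K'$ that lies within distance $\epsilon$ of $K$.

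Let $\mathcal S_t$ be the deterministic family of sets $\{x:\Psi(x)\notin K'\}$. By Bronshtein's theorem,
$$\log|\mathcal S_t|\le Ct^{-d/(2s)}.$$
Apply this construction to $K=\operatorname{conv}\{\Psi(x_i):g_i\le\rho t\}$, and let $S\in\mathcal S_t$ be the resulting set. It has two properties:

- If $\tilde x_j\notin S$, then (15) gives $G_j\le\eta t+\rho t=t$.
- If $x_i\in S$, then $g_i>\rho t$.

Write $\tilde N(S)$ and $N(S)$ for the numbers of recipients and donors in $S$. We obtain
$$\#\{j:G_j>t\}-\rho^2\,\#\{i:g_i>\rho t\}\le\Gamma_t:=\max_{S\in\mathcal S_t}\big(\tilde N(S)-\rho^2N(S)\big)_+ .$$
The integral of the left side over $(0,20]$ is at least $\sum_jG_j-\rho\sum_ig_i$. The right side does not depend on $g$, so
$$\bar V\le\int_0^{20}\Gamma_t\,dt.\tag{16}$$

*Taking expectations.* We have $mQ_X\le(1-4\eta)nP_X$ and $1-2\eta\le\rho^2\le1$. The binomial moment generating function therefore gives
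$$\log\mathbb Ee^{\eta(\tilde N(S)-\rho^2N(S))}\le nP_X(S)\Big[(1-4\eta)(\eta+\eta^2)-(1-2\eta)\eta+\frac{\eta^2}2\Big]\le-\frac{\eta^2nP_X(S)}2 .$$
Sets with $P_X(S)=0$ almost surely contain no recipient. By Jensen's inequality,
$$\mathbb E\Gamma_t\le\frac1\eta\log\Big(1+\sum_{S\in\mathcal S_t:\,P_X(S)>0}e^{-\eta^2nP_X(S)/2}\Big)\le Ct^{-d/(2s)}.\tag{17}$$
For fixed $t$ and $P_X$, the middle expression tends to zero as $n\to\infty$, and it depends on neither $m$ nor $Q_X$. If $d<2s$, dominated convergence in (16) proves (ii).

For (i), combine (16) and (17) with $\Gamma_t\le m$:
$$\mathbb E\bar V\le\int_0^{20}\min\{m,Ct^{-d/(2s)}\}\,dt\le Cm\,r_m .$$
Apply this bound with $m'=\lfloor(1-4\eta)n/B\rfloor\ge m$ recipients. Restrict an optimal matrix to a uniformly random set of $m$ rows. The restriction is feasible, and its expected cost is multiplied by $m/m'$. Since $(1-4\eta)n/(2B)\le m'\le n$, we get
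$$\mathbb E\bar V\le Cm\,r_{m'}\le C'm\,r_n.$$

### D.2 Lower Bounds

Assume $m\le n$, since otherwise $R^*=\infty$. Let $h=(2B'n)^{-1/d}/4$. Call a recipient *isolated* if no donor lies within distance $2h$ of it in the maximum norm. By a union bound, the number $I$ of isolated recipients satisfies $\mathbb EI\ge m/2$.

The coordinate functions $x^{(1)},\dots,x^{(d)}$ belong to $\mathcal F_\beta$. For every $W$ and every isolated recipient $j$, we have $\sum_lv_j(W,x^{(l)})\ge4h^2$. Hence $V_1\ge ch^4I$.

Next, take a smooth $\varphi\ge0$ supported in $(-1,1)^d$, with $\varphi\ge1$ on $[-1/2,1/2]^d$. Define
$$f(x)=c_0h^\beta\sum_k\varphi(x/h-k),$$
where the sum is over those $k\in\mathbb Z^d$ whose bump vanishes at every donor. The bumps have bounded overlap, so $f\in\mathcal F_\beta$ for a small constant $c_0$. This function vanishes at all donors and is at least $c_0h^\beta$ at every isolated recipient. Hence $V_1\ge c_0^2h^{2\beta}I$.

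Together these bounds give $\mathbb EV_1\ge cmn^{-2s/d}$.

Finally, let $\sigma$ be a deterministic injection. For every isolated $j$, we have $\sum_l\mu_j(\sigma,x^{(l)})^2\ge4h^2$. Lemma 2 with $\mathcal C=\{\sigma\}$ gives $R(\sigma,\mathbf x)\ge ch^2I$. Taking expectations completes the proof. ∎
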